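# The Price of Not Underestimating: Lower Bounds for the Edit-Distance Based SoftRegular Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** The edit-distance based SoftRegular constraint measures how far a sequence of $n$ decision variables is from the words of length $n$ accepted by an automaton with $m$ states. A flow network with $O(nm)$ arcs may underestimate this cost. He, Flener, Pearson, and Zhang computed it exactly in $O(n^2m)$ time, and in $O((u+1)nm)$ time under a cost bound $u$. We prove three lower bounds that nearly match, over a six-letter alphabet and for $m$ at most polynomial in $n$.

First, in the worst case, a monotone network with polynomially bounded values needs size $n^{2-\varepsilon}m$ to achieve domain consistency. For one fixed automaton it needs size $\Omega(n^2/\log^{15}n)$. This model includes shortest-path networks, $(\min,+)$ dynamic programs, and CNF encodings under unit propagation. Second, if $u\le\min(n,m)$ and $m$ is polynomially related to $n$, then such networks and all convex-hull linear formulations need size $n^{1-\varepsilon}(u+1)m$. These two bounds are unconditional. Third, in the same range, any algorithm polynomially faster than $(u+1)nm$ would give an exponential speed-up for branching-program satisfiability. The case $u=0$ shows that the standard CNF and linear encodings of the hard Regular constraint have nearly optimal size.

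## 1 Introduction

Constraint programming (CP) handles an over-constrained problem by attaching a cost variable to each constraint that may be violated. A propagator for such a soft constraint runs many times during search, so it should be both exact and cheap.

The SoftRegular$(X,M,z)$ constraint (van Hoeve et al. 2006) softens the Regular constraint (Pesant 2004). Here $X$ is a sequence of $n$ decision variables, and $M$ is a deterministic finite automaton (DFA) with $m$ states. In the edit-distance based version, $z$ bounds the edit distance from $X$ to the accepted words *of length $n$*. For example, a four-week roster must be repaired into another four-week roster. We keep the alphabet fixed, so that $M$ has $O(m)$ transitions.

The network of van Hoeve et al. (2006) has $O(nm)$ arcs. He et al. (2013) showed that it ignores the length restriction, and that the resulting underestimate can make a solver return a non-optimal solution. Their exact propagators take $O(n^2m)$ time, and $O((u+1)nm)$ time when $z\le u$. The two other repairs whose complexity they analyse are no cheaper. This leaves a basic question: does exactness require the extra factor, or could a better network, encoding, or algorithm avoid it?

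Earlier lower bounds do not answer this question. The conditional bounds for edit distance (Backurs and Indyk 2015; Abboud et al. 2016) give at most $nm$, which is already the size of the underestimating network. Potechin and Shallit (2018) used a length restriction to remember a vertex in a reduction from triangle detection, but their problem can also be solved in $O(nm)$ time. Bessiere et al. (2009) related CNF decompositions to monotone circuits. Their removal of cycles may square the size, so it does not preserve exponents.

We show that the extra factor is necessary in several models. In the table, $\varepsilon>0$ is arbitrary, $m$ is at most polynomial in $n$, and networks have polynomially bounded values.

| Model | Range | Lower bound | Assumption |
|---|---|---|---|
| monotone propagators | one fixed DFA, $u=n$ | $\Omega(n^2/\log^{15}n)$ | none |
| monotone propagators | $m$ above an absolute constant, $u=n$ | $n^{2-\varepsilon}m$ | none |
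| monotone checkers, linear formulations | $m=n^{\Theta(1)}$, $u\le\min(n,m)$ | $n^{1-\varepsilon}(u+1)m$ | none |
| arbitrary algorithms | $m=n^{\beta}$, $u=n^{\alpha}\le\min(n,m)$, $\beta>0$ | $n^{1-\varepsilon}um$ | see below |

The assumption is that satisfiability of branching programs with $\nu$ variables and $S$ nodes cannot be decided in $2^{(1-\delta)\nu}S^{O(1)}$ time for any $\delta>0$. It follows from the same assumption for CNF formulas of unbounded width, which remains open after the reported refutation of the fixed-width exponential time hypotheses (Kundu et al. 2026; MIT Hardness Group et al. 2026). Under it, for $m=n$, the exact cost needs essentially cubic time, whereas the underestimate takes quadratic time.

Our proofs build on known ideas. The monotone bounds combine the approximation method (Razborov 1985; Alon and Boppana 1987) with the idea behind lower bounds for Boolean sums and convolution (Mehlhorn 1979; Grinchuk and Sergeev 2011). Our contribution is to make the two kinds of bound multiply, in networks that may have cycles. For related treatments of cycles and of non-Boolean gates, see Karchmer (1993) and Pudlák (1997). Our second construction uses the convexity of a sphere to force consistent choices, an idea of Behrend (1946) that also underlies constructions of Hesse (2003) and Abboud et al. (2019).

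The remaining sections are as follows:

- Section 2 defines the models and gives the upper bounds.
- Section 3 turns the length restriction into a counter.
- Section 4 proves a counting lemma for monotone networks.
- Section 5 proves the $n^{2-\varepsilon}m$ bound.
- Section 6 proves the size bounds for bounded costs.
- Sections 7 and 8 treat running time, for propagation and for local search.
- Section 9 concludes and lists the cases left open.

## 2 Background

We write $[k]=\{0,\dots,k-1\}$.

### 2.1 The Constraint

For $x\in\Sigma^n$, let $\mathrm{cost}(x)$ be the minimum edit distance from $x$ to a word of length $n$ accepted by $M$, or $\infty$ if there is no such word. The constraint holds when $\mathrm{cost}(X)\le z$. The initial domains are $\Sigma$ for each $x_i$ and $\{0,\dots,u\}$ for $z$, where $u\le n$. A *binding* $x_i:=\sigma$ is *supported* if it belongs to a solution within the current domains. Achieving domain consistency on $X$ means finding the supported bindings. For $u=0$ we get the hard Regular constraint.

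The networks and formulations below may depend arbitrarily on $M$, $n$, and $u$. They must work for all non-empty current domains.

### 2.2 Monotone Networks

**Definition 1 (Monotone Network)** A *monotone network* has Boolean input cells, constant cells, and inner cells. Each inner cell $g$ has an equation $g=\varphi_g(h,h')$, where $h,h'$ are cells and $\varphi_g$ is non-decreasing in both arguments. Cycles are allowed. The *size* is the number of inner cells, and outputs are distinct inner cells. There are two kinds of network:

- An *ascending* network has values in $\{0,\dots,H\}$, uses arbitrary non-decreasing functions, and computes the least solution of its equations.
- A *descending* network has values in $\{0,1\}$, so $H=1$. It uses AND and OR, and computes the greatest solution.

In both kinds, every cell is a non-decreasing function of the inputs. By the Knaster–Tarski theorem, the least solution lies below every assignment satisfying all inequalities $g\ge\varphi_g(h,h')$. Dually, the greatest solution lies above every assignment satisfying all inequalities $g\le\varphi_g(h,h')$.

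**Definition 2 (Monotone Checker and Propagator)** Consider a monotone network with one input for each value of each variable, equal to 1 when that value is in the current domain. It is a *checker* if it has an output indicating whether the constraint has a solution. It is a *propagator* if it has an output for each binding, indicating whether that binding is supported.

A propagator gives a checker by taking the OR of the outputs for $x_1$. The definitions cover the usual ways of building propagators:

- *Shortest paths and $(\min,+)$ recurrences* with non-negative integer weights, in which arcs may be guarded by bindings, are ascending networks of proportional size. A distance $d$ is stored as $\max(0,u+1-d)$.
- *A CNF encoding* on which unit propagation achieves domain consistency is a descending network. Use one cell for each literal, meaning that it has not been derived. This cell is the AND, over the clauses containing the literal, of the statement that some other literal of the clause has not been falsified. The cell of a negated value literal is also ANDed with the input for that value. Prefix and suffix ORs keep the size linear in $n$ plus the number of literal occurrences. Each output is ANDed with a cell stating that no complementary pair has been derived.
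- *A decomposition into table constraints* is a descending network of size linear in $n$ plus the total size of the tables. Use one cell for each value and each allowed tuple.

### 2.3 Linear Formulations

Let $\xi(x)$ be the 0/1 vector of the bindings of $x$. Let $\mathcal S$ be the set of points $(\xi(x),z)$ with $z\ge\mathrm{cost}(x)$, and let $\mathcal S_u$ consist of those with $z\le u$.

**Definition 3 (Linear Formulation)** A *linear formulation* is a system of linear equations and inequalities, with any auxiliary variables, whose projection $\mathcal P$ satisfies $\mathcal S_u\subseteq\mathcal P\subseteq\mathrm{conv}(\mathcal S)$. Its *size* is the number of inequalities.

This covers the flow-based scheme of van Hoeve et al. (2006), with arbitrary integer capacities. Suppose that every feasible integer flow represents an assignment $x$, in that the total flows on the arcs of the bindings form $\xi(x)$. Suppose also that the least weight of a flow representing $x$ is $\mathrm{cost}(x)$. Flow integrality then gives a linear formulation of size linear in the number of arcs.

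### 2.4 Upper Bounds

The dynamic program of He et al. (2013) corresponds to an acyclic graph with a node $(i,j,q)$ for each state $q$ and each $|i-j|\le u$. Here $i$ letters of $X$ have been aligned with $j$ letters read by $M$. Give each copy, substitution, and deletion a separate arc for every binding that it can consume. There are $O((u+1)nm)$ arcs.

Forward and backward distances in this graph give an ascending propagator. Unit flows give a linear formulation. Both have size $O((u+1)nm)$.

## 3 A Counter Representation of the Length Restriction

Let $\Delta=\{0,1,\#\}$ and $\Sigma=\Delta\cup\{\langle,\bullet,\rangle\}$. A *pattern* is a sequence of *slots*, each a non-empty subset of $\Delta$, and *ticks*, written $\tau$. No two ticks may be adjacent.

A pattern defines domains for $X$. Each slot is the domain of one variable, and each tick gives three variables fixed to $\langle\bullet\rangle$. A *signing* of an assignment $x$ replaces each factor $\langle\bullet\rangle$ by a sign $+$ or $-$. It is *balanced* if the two signs occur equally often.

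Let $\mu$ be the injective morphism that fixes $\Delta$ and has $\mu(+)=\langle\bullet\bullet\rangle$ and $\mu(-)=\langle\rangle$. Given a DFA $A$ over $\Delta\cup\{+,-\}$, let $M_A$ be a DFA for $\mu(L(A))$. It needs four states for each state of $A$, and a failure state.

**Lemma 1** *Let $x$ be an assignment of a pattern with $t$ ticks. With respect to $M_A$ we have $\mathrm{cost}(x)\ge t$, with equality if and only if $A$ accepts a balanced signing of $x$.*

*Proof:* If $w$ is an accepted balanced signing, then $\mu(w)$ has length $|x|$ and is within distance $t$ of $x$.

Conversely, let $x'=\mu(w)$ be accepted and have length $|x|$. An optimal alignment cuts $x'$ into one piece for each slot or tick, and the edit distance is the sum of the distances of the pieces. Since $\langle\bullet\rangle$ is not a factor of $x'$, every tick contributes at least 1.

Suppose the total is $t$. Then every slot is copied, and every tick piece is at distance 1 from $\langle\bullet\rangle$. A tick piece is bordered by letters of $\Delta$ or by the ends of $x'$, so it is itself an image under $\mu$. It has length at most 4, so if it contains $\bullet$, it is $\langle\bullet\bullet\rangle$. Otherwise the single edit deleted or replaced $\bullet$. No word $\langle\sigma\rangle$ is an image, so the piece is $\langle\rangle$. Thus $w$ is a signing of $x$, and it is balanced because $|x'|=|x|$. ∎

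For example, take the pattern $\tau\#\tau$. If $A$ accepts only ${+}\#{-}$, the cost is 2. If $A$ accepts only ${+}\#{+}$, the cost is infinite, although the distance to the whole language is still 2. The length restriction thus gives the automaton a counter that is tested once, at the end.

## 4 Monotone Networks That Detect Cliques

Fix a constant $k\ge3$ and integers $q,r\ge1$. Hidden constants may depend on $k$.

### 4.1 Tuples and Sunflowers

A *vertex* is a triple $(a,t,v)\in[r]\times[k]\times[q]$, with *block* $a$, *colour* $t$, and *value* $v$. A *tuple* is a possibly empty set of vertices of one block with distinct colours. It is *full* if it has $k$ vertices, and *proper* otherwise. There are $N=rq^k$ full tuples and at most $2^kN$ tuples.

An *edge* is a tuple of size 2, and a *graph* is a set of edges. A graph *contains* a tuple $C$ if it has all edges within $C$. For a full tuple $y$, let $G_y$ consist of exactly the edges within $y$.

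For a parameter $p\ge2$, a *sunflower* with *core* $C$ is a family of $p$ tuples $D_i\supsetneq C$ whose *petals* $D_i\setminus C$ are pairwise disjoint. Any family of more than $j!(p-1)^j$ sets of size $j$ includes such a family of $p$ sets (Erdős and Rado 1960). Put
$$K=(2kp)^k .$$

The next lemma is an ordered version of the greedy sunflower kernel (see van Bevern 2014).

**Lemma 2** *Let $f$ be a real function on a set $\mathcal B$ of full tuples. There is a table of at most $K$ pairs $(C,\theta)$, with distinct tuples $C$, such that:*

1. *For every $y\in\mathcal B$, some pair has $C\subseteq y$ and $\theta\ge f(y)$.*
2. *For every pair, either $C\in\mathcal B$ and $\theta=f(C)$, or $C$ is the core of a designated sunflower in $\mathcal B$ on which $f\ge\theta$.*

*Proof:* Scan $\mathcal B$ in non-increasing order of $f$. Keep $y$ unless it includes the core of a sunflower of tuples already kept. No $p+1$ kept tuples have a common core with disjoint petals, since the last of them would have been discarded. Hence at most $k!\,p^k$ tuples are kept.

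Enter each kept tuple with its value. For each core $C$ of a sunflower of kept tuples, designate such a sunflower with the largest minimum of $f$, and enter $C$ with that minimum. Every entry is a subset of a kept tuple, so there are at most $2^kk!\,p^k\le K$ entries. Property 2 holds by construction, and Property 1 by the scanning order. ∎

### 4.2 Graphs Without Odd Tuples

A *charge* $\chi$ assigns a bit to each vertex. A full tuple is *odd* or *even* according to the sum of its charges. Let $F_\chi(G)=1$ if $G$ contains an odd tuple, and $F_\chi(G)=0$ otherwise.

We define a random graph $G_\chi$ using Tseitin's parity principle (compare Göös and Pitassi 2014). Each vertex $w$ independently gets a *label*, consisting of one bit for each colour other than its own. The label is uniform subject to its bits summing to $\chi(w)$ modulo 2. An edge is present when its two ends have the same bit for each other's colour.

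In a full tuple contained in $G_\chi$, the label bits cancel in pairs. Hence $F_\chi(G_\chi)=0$ always.

A sunflower is *good* for $\chi$ if at least $p/4$ of its members are proper or even, and *bad* otherwise. A graph *respects* a sunflower if it contains one of its members or does not contain its core. Put $\gamma=2^{-k^2}$.

**Lemma 3** *The graph $G_\chi$ contains any given proper tuple with probability at least $\gamma$. It fails to respect any given good sunflower with probability at most $e^{-\gamma p/4}$.*

*Proof:* Let $C\subsetneq D$, with $D$ proper or even. Fix labels on $C$ under which $C$ is contained in the graph. We extend them so that $D$ is contained. Each vertex of $D\setminus C$ copies the required bits from $C$ and sets its other bits to 0. It remains to correct the parities.

If $D$ is proper, each new vertex uses its bit for a colour absent from $D$. If $D$ is even, choose $w_0\in D\setminus C$, and correct each other new vertex $w$ by flipping both bits of the edge $\{w,w_0\}$ if necessary. The label bits of $D$ sum to 0, as do its charges. Hence the parity of $w_0$ is correct too.

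This extension has probability at least $\gamma$. Taking $C=\emptyset$ proves the first claim. For the second, condition on the labels of the core. The petals have independent labels, so the failure probability is at most $(1-\gamma)^{p/4}$. ∎

### 4.3 Counting the Odd Tuples

Consider a monotone network of size $s$ whose inputs are the edges. Write $g(G)$ for the value of cell $g$ on the graph $G$. Set
$$p=\left\lceil \frac4\gamma\,\ln\frac{2^{k+1}s(H+1)N}{\gamma}\right\rceil . \tag{1}$$
Lemma 3 and the union bound give the following fact.

**(∗)** *Given at most $s(H+1)2^kN$ good sunflowers and a proper tuple $C$, some graph $G$ with $F_\chi(G)=0$ contains $C$ and respects all these sunflowers.*

Give each inner cell $g$ a table by applying Lemma 2 to $f(y)=g(G_y)$ on all full tuples. Give the input cell of an edge $e$ the table $\{(e,1),(\emptyset,0)\}$, and a constant cell of value $\theta$ the table $\{(\emptyset,\theta)\}$. These tables do not depend on $\chi$. Monotonicity gives a second fact.

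**(∗∗)** *If $G$ respects the designated sunflowers of $g$ and contains $C$, where $(C,\theta)$ is in the table of $g$, then $g(G)\ge\theta$.*

The next lemma counts only an output cell and the cells whose tables fail for the given charge. This will let us add up the bounds for many outputs.

**Lemma 4** *Let an inner cell $o$ compute $F_\chi$. Let $Z$ consist of $o$ and all cells with a designated sunflower that is bad for $\chi$. Then there are at most $K^3|Z|$ odd tuples.*

*Proof:* For each kind of network, we declare at most $K^3|Z|$ full tuples *lost*, and show that every odd tuple is lost.

*(1) Ascending networks.* We define a function $f_g$ on proper tuples for each cell $g$. For $g\notin Z$, let $f_g(C)$ be the largest $\theta$ with $(C',\theta)$ in the table of $g$ and $C'\subseteq C$, or 0 if there is none. For $g\in Z$, with arguments $h,h'$, start from $f_g=0$. As long as possible, strictly raise some $f_g(C)$ with $g\in Z$ to one of these values:

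- $\varphi_g(f_h(C),f_{h'}(C))$;
- $f_g(C')$, for some $C'\subset C$;
- $\min_i f_g(D_i)$, for a sunflower of proper tuples $D_i$ with core $C$.

There are at most $sH2^kN$ steps. Collect the sunflowers used in them, together with the designated sunflowers of the cells outside $Z$. They are all good, and there are at most $s(H+1)2^kN$ of them.

If $G$ respects them all and contains $C$, then $g(G)\ge f_g(C)$. This follows from (∗∗) and induction on the steps. By (∗), we get $f_o=0$.

For $g\in Z$, call $C$ *critical* if $f_g(C)>f_g(C')$ for all $C'\subsetneq C$. The critical tuples include no sunflower, because its core would have been raised to the smallest value of a member. Applying the Erdős–Rado bound to each size shows that $g$ has at most $K$ critical tuples. For $g\notin Z$, call the tuples in its table critical.

Declare a full tuple lost if it equals $C\cup C'$, where $C$ and $C'$ are critical for the two arguments of some $g\in Z$. At most $K^2|Z|$ tuples are lost.

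Let $y$ be full and not lost. Put $\psi(g)=\max_{C\subsetneq y}f_g(C)$ for $g\in Z$, and $\psi(g)=g(G_y)$ otherwise. Let $g\in Z$ have arguments $h,h'$. If $h\in Z$, choose a minimal $C\subsetneq y$ attaining $\psi(h)$; it is critical. If $h\notin Z$, choose $C\subseteq y$ from its table by Property 1 of Lemma 2. Choose $C'$ for $h'$ in the same way. The tuple $D=C\cup C'$ is proper, so
$$\psi(g)\ge f_g(D)\ge\varphi_g(f_h(D),f_{h'}(D))\ge\varphi_g(\psi(h),\psi(h')).$$
The cellwise minimum of $\psi$ and the true values on $G_y$ therefore satisfies $g\ge\varphi_g(h,h')$ at every inner cell. It thus lies above the least solution. Hence $o(G_y)\le\psi(o)=0$, and $y$ is even.

*(2) Descending networks.* We maintain a family $\mathcal C_g$ of tuples for each cell, and refine it by branching on hitting sets (compare Berg and Ulfberg 1999). For $g\notin Z$, it consists of the $C$ with $(C,1)$ in the table, and never changes. For $g\in Z$, it starts as $\{\emptyset\}$.

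For $g\in Z$ with arguments $h,h'$, define from the current families
$$\mathcal D_g=\mathcal C_h\cup\mathcal C_{h'}\ \text{ for OR},\qquad \mathcal D_g=\{D\cup D' : D\in\mathcal C_h,\ D'\in\mathcal C_{h'}\}\ \text{ for AND}.$$
For $C\in\mathcal C_g$, let $\mathcal E$ be the family of those sets $C\cup D$, with $D\in\mathcal D_g$, that are tuples. Call $C$ *justified* if $C\in\mathcal E$, or if the proper members of $\mathcal E$ include a sunflower with core $C$.

While some $C\in\mathcal C_g$ with $g\in Z$ is not justified, do the following:

- Take a maximal family of proper members of $\mathcal E$ whose differences from $C$ are pairwise disjoint. It has fewer than $p$ members, so the union $B$ of these differences has fewer than $kp$ vertices.
- Replace $C$ by the proper tuples $C\cup\{w\}$, for $w\in B$.
- Declare all full members of $\mathcal E$ lost.

The insertions into $\mathcal C_g$ form a tree of depth less than $k$ and branching less than $kp$, so there are at most $K$ of them. Hence the process stops, and $|\mathcal D_g|\le K^2$ throughout. At most $K^3|Z|$ tuples are lost.

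Let $y$ be a full tuple that is never lost. We claim that, at all times, $g(G_y)=1$ implies that some member of $\mathcal C_g$ is a subset of $y$. This holds initially. Suppose that $g(G_y)=1$ and that $C\subseteq y$ is being replaced. By the equation of $g$ and the claim for its arguments, some $D\in\mathcal D_g$ is a subset of $y$. The tuple $C\cup D$ differs from $C$, since $C$ is not justified, and from $y$, since $y$ is not lost. By maximality it meets $B$. So one of the new tuples is a subset of $y$, which proves the claim.

When the process stops, choose a justifying sunflower wherever one is needed, and add the designated sunflowers of the cells outside $Z$. These are at most $s2^kN$ good sunflowers. Let $G$ respect them all. For $g\in Z$, let $\psi(g)$ indicate whether $G$ contains a member of $\mathcal C_g$. For other cells, put $\psi(g)=g(G)$.

If $g\in Z$ and $\psi(g)=1$, then justification shows that $G$ contains a member of $\mathcal D_g$. With (∗∗), this gives $\psi(g)\le\varphi_g(\psi(h),\psi(h'))$. The cellwise maximum of $\psi$ and the true values on $G$ therefore satisfies $g\le\varphi_g(h,h')$ at every inner cell. It thus lies below the greatest solution, so $\psi(o)\le o(G)$.

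All members of $\mathcal C_o$ are proper, so (∗) forces $\mathcal C_o$ to be empty. By the claim, every odd tuple is lost. ∎

## 5 A Quadratic Lower Bound for Domain Consistency

We make a single propagator compute $F_\chi$ for $r$ different charges, chosen so that no cell can help with many of them.

### 5.1 Description of the Construction

Given $\omega:[2r-1]\times[k]\times[q]\to\{0,1\}$, define charges
$$\chi_b(a,t,v)=\omega(a+b,t,v)\qquad(b\in[r]).$$

**Lemma 5** *There is a constant $\kappa=\kappa(k)$ such that, for every $q$, some DFA $M$ with at most $\kappa q^{k+2}$ states has the following property. For every $r$, every $n\ge\kappa rq^2$, and every $\omega$, fixing some inputs of a monotone propagator for $M$ with $u=n$ gives a network that computes all $F_{\chi_b}$, for $b\in[r]$.*

*Proof:* The pattern has three zones, separated by $\#$ and followed by enough letters $\#$ to reach length $n$. Within a zone, consecutive *fields* are separated by one tick.

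1. Zone I has $r$ fields. Field $a$ has a slot for each of the $\binom k2q^2$ edges of block $a$. The slot is $\{0,1\}$ if the edge is in $G$, and $\{0\}$ otherwise.
2. Zone II has $r$ fields, each a single slot $\{0,1\}$.
3. Zone III has $2r-1$ fields. Field $d$ is a slot $\{0,1\}$ followed by the $kq$ fixed bits $\omega(d,t,v)$.

A field is *selected* if it is non-zero in Zone I, or starts with 1 in Zone II or III. The DFA $A$ checks four conditions:

- Each zone has exactly one selected field.
- The selected field of Zone I is the edge vector of a full tuple, with values $y_0,\dots,y_{k-1}$.
- In the selected field of Zone III, the bits at the positions $(t,y_t)$ have odd sum.
- In Zones I and II, the signs are $+$ before the selected field and $-$ after it. In Zone III they are $-$ before and $+$ after.

It stores the position within a field, one of at most $q^k+1$ possible field prefixes or value sequences, and a constant number of flags. Hence it has $O(q^{k+2})$ states, and it does not depend on $r$ or $\omega$. Take $M=M_A$.

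There are $4r-4$ ticks, and we set $\mathrm{dom}(z)=\{0,\dots,4r-4\}$. If the selected fields are $a,b,d$, then the signs sum to
$$(2a-r+1)+(2b-r+1)+(2r-2-2d)=2(a+b-d).$$
The signing is therefore balanced exactly when $d=a+b$. By Lemma 1, the value 1 in field $b$ of Zone II is supported exactly when $F_{\chi_b}(G)=1$. ∎

### 5.2 Choosing the Charges

**Lemma 6** *For $p$ as in (1), there is an $\omega$ such that:*

1. *At least $rN/2$ pairs $(b,y)$ have $y$ odd for $\chi_b$.*
2. *Every sunflower of full tuples is bad for fewer than $p^3$ of the charges $\chi_b$.*

*Proof:* Choose $\omega$ uniformly at random. Flipping all entries of colour 0 exchanges odd and even, so Property 1 holds with probability at least $1/2$.

Fix a sunflower of full tuples and an index $b$. Each member has a vertex that no other member has, so the $p$ parities are independent and uniform. By Hoeffding's inequality, the sunflower is bad for $\chi_b$ with probability at most $e^{-p/8}$.

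Let $I$ be the set of blocks used by the sunflower, so $|I|\le p$. This event depends only on entries of $\omega$ whose first coordinate is in $I+b$. The set $I+b$ meets $I+b'$ for at most $p^2$ values of $b'$. So among any $p^3$ indices we can greedily choose $p$ with pairwise disjoint translates, and their events are independent.

A union bound over the sunflowers and these $p$ indices shows that Property 2 fails with probability at most $(Nre^{-p/8})^p$. This is below $1/2$, since $r\le N$ and $p\ge2048\ln(16N)$. ∎

### 5.3 Size of a Propagator

**Theorem 1** *Fix $c\ge1$ and $\varepsilon>0$, let $n$ be sufficiently large, and consider monotone propagators with $u=n$ and $H\le n^c$.*

1. *There is one fixed DFA over six letters, with $m_0$ states, for which every such propagator has size $\Omega(n^2/\log^{15}n)$.*
2. *For every $m_0\le m\le n^c$, there is a DFA over six letters with at most $m$ states for which every such propagator has size at least $n^{2-\varepsilon}m$.*

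*Proof:* Take $M$ from Lemma 5, with $k$ and $q$ chosen below, and put $r=\lfloor n/(\kappa q^2)\rfloor$. Given a propagator of size $s$, define $p$ by (1), choose $\omega$ by Lemma 6, and fix the inputs accordingly. Let $Z_b$ be the set in Lemma 4 for the output $F_{\chi_b}$.

Each cell has at most $K$ designated sunflowers, and each of them is bad for fewer than $p^3$ indices. Hence $\sum_b|Z_b|\le r+sKp^3\le2sKp^3$. Summing Lemma 4 over $b$ gives
$$rN/2\le2sK^4p^3 .$$
Either $s\ge rN$, or $p=O(\log n)$. In both cases
$$s=\Omega\!\left(r^2q^k/\log^{4k+3}n\right).$$

Taking $k=3$ and $q=1$ proves the first claim.

For the second, assume $\varepsilon<1$ and choose $k$ with $6c/(k+2)<\varepsilon$. If $m<\kappa$, the first claim suffices. Otherwise take the largest $q$ with $\kappa q^{k+2}\le m$. Then $q^{k+2}=\Omega(m)$ and $q\le n^{c/(k+2)}$. So $r^2q^k=\Omega(n^2m/q^6)$, and the claim follows. ∎

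## 6 Lower Bounds for a Bounded Cost

The previous construction gives roughly $u^2m$ under a cost bound $u$, and it needs many outputs. To reach $unm$ with one output, we use the counter as additional memory. It is tested only once, but we show that its contents can still be consulted many times.

### 6.1 Reading the Counter Repeatedly

Let $q\ge2$ be a power of two, let $e\ge1$ be a constant, and let $T\ge1$. The *record* of $(v,w)\in[q]^e\times[q]^e$ is the word $v_0w_0\cdots v_{e-1}w_{e-1}$, with each digit written in $\log_2q$ bits. Put $\mathrm{val}(v)=\sum_iv_iq^i$.

A *frame* is the letter 1 followed by $T+1$ records, each followed by a binary *payload* of a fixed length. Let $\ell$ be the length of a frame. Let $R$ be any DFA over $\{0,1\}$, with $|R|$ states.

A DFA alone needs $q^{2e}$ states to check that the records of a frame are equal. The counter nearly halves this exponent.

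**Lemma 7** *There is a DFA $A$ with $O(|R|\,\ell\,(T+1)^eq^{e+10})$ states that has the following property for all $r\ge1$ and $0\le U<q^e$. An assignment of the pattern*
$$(\tau\#)^U\ \{0,1\}^{r\ell}\ (\#\tau)^U\ \#\cdots\#$$
*has an accepted balanced signing if and only if its binary part is $0^{a\ell}\,\Phi\,0^{(r-1-a)\ell}$, where $a\in[r]$ and $\Phi$ is a frame accepted by $R$ whose records all equal one pair $(v,w)$ with $\mathrm{val}(v)\le U$.*

*Proof:* The DFA accepts the words
$$({+}\#)^i\,({-}\#)^*\ (0^\ell)^*\,\Phi\,(0^\ell)^*\ (\#{-})^{i'}(\#{+})^*\,\#^*$$
in which $\Phi$ is a frame accepted by $R$ whose records $(v^0,w^0),\dots,(v^T,w^T)$ satisfy:

1. $i=\mathrm{val}(v^0)$ and $i'=\mathrm{val}(v^T)$.
2. $w^j+(j-1)v^j=w^{j-1}+(j-1)v^{j-1}$ for $1\le j\le T$.
3. Neither of the inner products $v^j\cdot v^j$ and $w^j\cdot v^j$ depends on $j$.

All arithmetic is over the integers.

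To check Conditions 1 and 2, the DFA has one register with $e$ entries, each below $(T+1)q$. It first counts $i$ into the register in base $q$, and rejects on overflow. It then processes each record one coordinate at a time. It compares the register entry with the digits just read, and then overwrites it:

| Record | Register must equal | Register becomes |
|---|---|---|
| $0$ | $v^0$ | $w^0$ |
| $0<j<T$ | $w^j+(j-1)v^j$ | $w^j+jv^j$ |
| $T$ | $w^T+(T-1)v^T$ | $v^T$ |

Finally it counts the register down to check $i'$.

For Condition 3, it stores two reference sums and two running sums, each at most $eq^2$. It also stores the current pair of digits, the position in the frame, and the state of $R$. This gives the stated number of states.

In an accepted signing of the pattern, the signs sum to $2(i-i')$. If it is balanced, then $v^0=v^T$; call this vector $v$. Put $\rho^j=w^j+jv^j$. Condition 2 says that $\rho^j-\rho^{j-1}=v^j$, so
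$$\sum_{j=1}^Tv^j=w^T+Tv-w^0 .$$
Condition 3 gives $w^T\cdot v=w^0\cdot v$, and hence $\sum_{j=1}^Tv^j\cdot v=T\,(v\cdot v)$. It also gives $v^j\cdot v^j=v\cdot v$. Therefore
$$\sum_{j=1}^T\|v^j-v\|^2=2T\,(v\cdot v)-2\sum_{j=1}^Tv^j\cdot v=0 .$$
So all $v^j$ equal $v$, and Condition 2 makes all $w^j$ equal. Also $\mathrm{val}(v)=i\le U$.

Conversely, equal records satisfy Conditions 2 and 3. Choosing $i=i'=\mathrm{val}(v)$ gives an accepted balanced signing. ∎

### 6.2 The Polytope of Full Tuples

Let $\Pi$ be the convex hull of the edge vectors of the $N$ graphs $G_y$ of Section 4. We use the following theorem of Yannakakis (1991; see also Fiorini et al. 2015). Suppose a polytope is a projection of a linear system with $s$ inequalities. Take any matrix of slacks of valid inequalities at points of the polytope. Then its positive entries are covered by at most $s+1$ submatrices whose entries are all positive.

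The inequalities below are those used by Fiorini et al. (2015).

**Lemma 8** *Every linear system that projects onto $\Pi$ has $\Omega(N/\log^kN)$ inequalities, as $N\to\infty$.*

*Proof:* For a set $Y$ of vertices, we have
$$(1-|Y\cap y|)^2=1-|Y\cap y|+2\binom{|Y\cap y|}{2}.$$
This is an affine function of the edge vector of $G_y$. Indeed, the binomial coefficient counts the edges inside $Y$, and $(k-1)|Y\cap y|$ counts the ends of edges in $Y$. It is thus the slack of a valid inequality, and it is zero exactly when $|Y\cap y|=1$.

Suppose the system has $s<N$ inequalities, and take the $s+1$ covering submatrices. Apply Lemma 2 to the column set of each, with $f=0$ and $p=\lceil2^k\ln(2^{2k+1}N^2)\rceil$. At most $2^kN^2$ sunflowers are designated in total.

Choose $Y$ uniformly at random. Call it *typical* if every designated sunflower has a petal meeting $Y$ in exactly one vertex. The petals of a sunflower do so independently, each with probability at least $2^{-k}$. So $Y$ is atypical with probability at most $2^{-k-1}$.

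Let a typical $Y$ be a row of one of the submatrices, and let $y$ be a column of it that is disjoint from $Y$. Some table entry $C$ is a subset of $y$. If $C$ were the core of a designated sunflower, a member would meet $Y$ in exactly one vertex, giving a zero entry in the submatrix. Hence $C=y$.

A typical $Y$ is therefore disjoint from at most $(s+1)K$ full tuples. Taking expectations gives
$$2^{-k}N\le(s+1)K+2^{-k-1}N,$$
and $K=O(\log^kN)$. ∎

### 6.3 Size of a Checker or Formulation

**Theorem 2** *Fix $c\ge1$ and $\varepsilon>0$, and let $n$ be sufficiently large. Let $n^{1/c}\le m\le n^c$ and $0\le u\le\min(n,m)$. There is a DFA over six letters with at most $m$ states for which every monotone checker with $H\le n^c$, and every linear formulation, has size at least $n^{1-\varepsilon}(u+1)m$.*

*Proof:* Put $\eta=\min(\varepsilon,1/c)/40$, and choose a power of two $q$ with $n^\eta/2<q\le n^\eta$. Let $e$ be the largest integer with $q^{e+17}\le m$. Then $e\ge3$, and $e$ is bounded by a constant. Let $d$ be the largest integer in $\{0,\dots,e\}$ with $q^d\le\max(1,u/16)$. Since $u\le m$, these choices give
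$$q^e>m/q^{18},\qquad q^d\ge(u+1)/(17q^{18}).$$

Put $U=q^d-1$ and $k=d+e$. A record with $\mathrm{val}(v)\le U$ is determined by the $k$ free values $(v_0,\dots,v_{d-1},w_0,\dots,w_{e-1})$, one for each colour.

Use $T+1=\binom k2$ records, one for each pair of colours, and payloads of length $q^2$. Let $R$ check that each payload is the unit vector indexed by the values of its two colours in the preceding record. Then $\ell=O(q^2)$ and $|R|=O(q^4)$. With $A$ from Lemma 7, the DFA $M_A$ has $O(q^{e+16})$ states, which is at most $m$ for large $n$.

The two tick zones use $8U\le n/2$ variables. Put $r=\lfloor n/(2\ell)\rfloor$, and pad the pattern to length $n$. There are $2U\le u$ ticks.

By Lemmas 1 and 7, every assignment of the pattern costs at least $2U$. Those of cost exactly $2U$ correspond bijectively to the full tuples $y$: the position of the frame gives the block, and its record gives the values. The payload slots of the $r$ possible frames correspond to the edges, and the assignment for $y$ has the edge vector of $G_y$ in these slots. The number of full tuples is
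$$N=rq^{d+e}=\Omega\!\left(n(u+1)m/q^{38}\right).$$

*Checkers.* Set $\mathrm{dom}(z)=\{0,\dots,2U\}$. Remove the value 1 from the slots of the edges absent from $G$. The checker now decides whether $G$ contains a full tuple. This is $F_\chi$ for the charge that is 1 exactly on colour 0, for which all $N$ full tuples are odd. Lemma 4 gives $N\le K^3s$, so $s=\Omega(N/\log^{3k}n)$.

*Linear formulations.* Add the equation $z=2U$, and set to 0 every binding excluded by the pattern. Any remaining point is a convex combination of points of $\mathcal S$ that fit the pattern. All these have $z\ge2U$, so all have $z=2U$. Conversely, every assignment of the pattern with cost $2U$ gives a point of $\mathcal S_u$. The restricted system therefore projects onto $\Pi$, and Lemma 8 gives size $\Omega(N/\log^kn)$.

Since $q^{38}\le n^{0.95\varepsilon}$, both claims follow. ∎

The hard Regular constraint has decompositions of size $O(nm)$ (Quimper and Walsh 2006; Bacchus 2007) and a linear formulation of size $O(nm)$ (Côté et al. 2007). The case $u=0$ shows that they are nearly optimal.

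**Corollary 1** *For $m$ polynomially related to $n$, every $\varepsilon>0$, and large $n$, some Regular constraint with at most $m$ states needs size $n^{1-\varepsilon}m$ in every linear formulation, and in every CNF or table decomposition that achieves domain consistency.*

## 7 Running Time of Arbitrary Propagators

A *branching program* is an acyclic graph with a start node and with accepting and rejecting sinks. Each non-sink queries a Boolean variable and has one successor for each answer. It is *satisfiable* if some assignment leads to an accepting sink. Every CNF formula has a branching program of linear size.

**Theorem 3** *Fix rationals $\beta>0$ and $0\le\alpha\le\min(1,\beta)$, and let $\varepsilon>0$. Suppose an algorithm decides in $O(n^{1+\alpha+\beta-\varepsilon})$ time whether a SoftRegular constraint over six letters has a solution, whenever $m\le n^\beta$ and $u\le n^\alpha$. Then, for some $\delta>0$, satisfiability of branching programs with $\nu$ variables and $S$ nodes can be decided in $2^{(1-\delta)\nu}S^{O(1)}$ time.*

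*Proof:* We may assume $\varepsilon<\min(1,\beta)$ and $S\ge\max(2,\nu)$. Put $\lambda=1+\alpha+\beta$. Choose a constant integer $t$ such that $d=\alpha t$ and $e=\beta t$ are integers and
$$(t+10/\beta)(\lambda-\varepsilon)\le t(\lambda-\varepsilon/2).$$
Put $b=\lceil\nu/(\lambda t)\rceil$, $q=2^b$, $r=q^t$, $U=q^d-1$, and $T=S-1$.

After adding unused variables, an assignment of the program has three parts. They are the $tb$ bits of an index $a\in[r]$, the $db$ bits of a vector $v$ with $\mathrm{val}(v)\le U$, and the $eb$ bits of a vector $w$.

A payload consists of $tb$ pairs of bits, where 10 encodes 1 and 01 encodes 0. The DFA $R$ checks this format and stores a node of the program. While reading a record and its payload, it notes the value of the variable queried at that node. It then moves to the successor, or stays at a sink. It accepts if it ends in an accepting sink. Both $\ell$ and $|R|$ are $S^{O(1)}$.

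Use the pattern of Lemma 7 with one change. In every payload of the $a$-th frame position, restrict to $\{0\}$ each slot where the code of $a$ has a 0. The all-zero word still fits there. A frame placed there and accepted by $R$ must carry the code of $a$ in every payload.

Set $u=2U$. By Lemmas 1 and 7, the constraint has a solution exactly when the program accepts some triple $(a,v,w)$.

The DFA has at most $q^{e+10}S^{O(1)}$ states. The pattern needs at most $q^tS^{O(1)}$ variables, since $d\le t$. Pad it to $n=\lceil q^{t+10/\beta}S^C\rceil$ variables, for a large constant $C$. Then $m\le n^\beta$ and $u\le n^\alpha$.

The instance is built in $(n+n^\beta)\log^{O(1)}n$ time, which is $O(n^{\lambda-\varepsilon})$. Since $q^{\lambda t}=O(2^\nu)$, the total time is at most
$$q^{t(\lambda-\varepsilon/2)}S^{O(1)}=2^{(1-\varepsilon/(2\lambda))\nu}S^{O(1)} . \qquad ∎$$

## 8 Constraint-Based Local Search

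He et al. (2013) also proposed the exact cost as a violation measure for local search, where every domain is a singleton. This restriction does not remove the hardness.

**Corollary 2** *Fix a rational $\beta\ge1$ and $\varepsilon>0$. Suppose the cost of a given word of length $n$ over seven letters can be computed in $O(n^{2+\beta-\varepsilon})$ time whenever $m\le n^\beta$. Then the conclusion of Theorem 3 holds.*

*Proof:* Use the construction of Theorem 3 with $\alpha=1$, and add a letter $\diamond$ to $\Delta$; Lemma 1 is unaffected. Replace every slot $\{0,1\}$ by $\diamond\,\tau\diamond\tau\,\diamond$. Let the DFA read $\diamond{+}\diamond{-}\diamond$ as 1, read $\diamond{-}\diamond{+}\diamond$ as 0, and reject the other two signings.

The new signs cancel, and all domains are now singletons. The length and the number of states grow by constant factors, which the choice of $C$ absorbs. By Lemma 1, the cost of the resulting word equals its number of ticks exactly when the program is satisfiable. ∎

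For $\beta=1$, under the branching-program assumption, the edit distance from a word to the accepted words of the same length has no $O(n^{3-\varepsilon})$-time algorithm. Its distance to the whole language is a shortest-path computation taking $O(n^2)$ time.

## 9 Conclusion

The length restriction in SoftRegular acts as a counter, and this explains the cost of exact propagation. For monotone propagators with polynomially bounded values, size $n^2m$ is optimal up to a factor $n^\varepsilon$, from one fixed automaton up to polynomially large ones. When $u\le\min(n,m)$ and $m=n^{\Theta(1)}$, size $(u+1)nm$ is optimal in the same sense for monotone checkers and linear formulations. In that range, no flow network of the kind in Section 2.3 can be polynomially smaller. Under the branching-program assumption, no algorithm can be polynomially faster.

We leave three cases open:

- For $m\ll u\ll n$, our monotone bounds do not match the upper bound.
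- For $m\ll u$, we claim no matching bound for linear formulations or running time. In particular, Theorem 1 says nothing about non-monotone methods such as fast convolution.
- For large $u$, the matching monotone upper bound uses integer cells, so CNF encodings may need to be larger still.
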